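\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\e}{\mathbf e}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Exact Safety Radii for Small-Signal Stability-Constrained AC Optimal
Power Flow via a Fourth-Power Voltage Lift and Two-Bus Dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wasserstein distributionally robust optimal power flow (OPF) requires the
distance from each forecast-error sample to the nearest loss of equilibrium,
operating feasibility, or small-signal stability. Existing methods find a
locally nearest failure or certify a lower bound. This paper determines the
distance itself for two classes of lossless networks with active-power errors.
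On a radial network with conventional $Q$--$V$ droop, the set of safe
injections is shown to be convex all the way to the true stability boundary,
under a voltage-band condition that restricts neither loading nor droop gains.
In fourth powers of the voltage magnitudes, existence of a stable equilibrium
is equivalent to strict feasibility of explicit convex inequalities. The
stability-constrained distributionally robust OPF, previously treated by
sequential inner approximation, then reduces to one semidefinite program with
no gap. On meshed networks whose cycles contain only voltage-regulated buses,
a nearest failure in the nodal $\ell_1$ metric involves one bus or two adjacent
buses, and its distance is computable to any accuracy by convex optimization.
Finally, the meshed problem becomes strongly NP-hard if the metric has two
distinct weights, however close, or if droop buses lie on cycles.
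\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{ Wasserstein} chance constraint depends on a physical system
only through the distances from the data to its failure set \cite{ckw}. Zhang
and Chen \cite{zc} used this fact to include small-signal stability (SSS) in a
Wasserstein distributionally robust AC optimal power flow (WDRO-OPF). Treating
the stability boundary as implicit and nonconvex, they enclose the power-flow
(PF) image of a weighted-$\ell_1$ ball in a tube and verify a lifted matrix
inequality over the enclosure. This yields a rigorous lower bound on each
distance and a sequential dispatch algorithm, with no guarantee of tightness or
of global optimality.

This paper asks when the distances, and the optimal dispatch, can be obtained
exactly. For the lossless droop model that instantiates \cite{zc}, the answer
depends on where the cycles are and on which ground metric is used. Away from
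cycles, the nonconvexity disappears in suitable coordinates. On
voltage-regulated cycles, the unweighted $\ell_1$ metric confines the nearest
failure to the ends of one line. Beyond these cases, the distance can encode
the independence number of a graph.

\subsection{Related Work and Positioning}

Closest-bifurcation methods compute locally nearest boundary points
\cite{dobson}. Convex restrictions \cite{lee} and the tube of \cite{zc} give
inner bounds. Sufficient decentralized stability conditions have also been
imposed in OPF \cite{wang}. At a given equilibrium, Ba\v{c}i\'c \emph{et al.}
\cite{bacic} give a necessary and sufficient matrix test and reduce it to the
voltage coordinates. We use both results. Our subject is the set of injections
for which an equilibrium passing that test exists.

Exact convex formulations on trees usually work with squared voltages
\cite{jabr,low}. The solvability set is convex for homogeneous trees of PQ
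buses \cite{dymarsky} and for DC grids with constant-power loads
\cite{jeeninga}. The identification of a maximal-voltage solution with the
stable one appears in \cite{dms,jeeninga}, and we adapt that idea. These results
do not cover conventional droop. Its characteristic is linear in the voltage
magnitude, hence concave in the squared voltage, and the usual relaxation is
then nonconvex.

With fixed voltage magnitudes, a single lossless PF problem is a convex program
on any graph \cite{bent,hartmann}. Monotonicity identifies worst cases for nodal
potentials under interval uncertainty \cite{vuffray}, while general uncertainty
sets are handled by nonlinear adversarial problems \cite{thurauf}. We solve the
$\ell_1$ adversarial problem for line angles by combining two classical
properties of resistor networks, reciprocity and the maximum principle.
NP-hardness of AC feasibility \cite{bv} concerns finding an operating point. Our
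hardness result concerns the margin of a given safe one.

\subsection{Research Gap and Contributions}

To our knowledge, no earlier result gives a convex description of the stable
injection region under conventional droop, or identifies the globally nearest
$\ell_1$ failure of a nonlinear meshed network. We prove three results.

\begin{itemize}
\item \emph{Hidden convexity and global optimality:} On radial networks the safe
set is convex. For every weighted-$\ell_1$ metric, the exact distances and the
value of the oracle WDRO-OPF of \cite{zc} are given by semidefinite programs
(SDPs).
\item \emph{Two-bus dominance:} If no droop bus lies on a cycle, a nearest
failure in the nodal $\ell_1$ metric involves at most two buses. This covers any
voltage-regulated mesh with radial inverter feeders attached.
\item \emph{Limits of exactness:} In the meshed result, dropping either the
metric hypothesis or the topological hypothesis makes the distance strongly
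NP-hard.
\end{itemize}

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:radii} derives the
exact radii. Section~\ref{sec:opf} treats the dispatch problem and
Section~\ref{sec:hard} the hardness result. Closed-form examples and conclusions
follow in Sections~\ref{sec:cases} and~\ref{sec:end}.

\section{Problem Formulation and Distance-Based Risk}
\label{sec:model}

\subsection{Droop Network and Stability Matrix}

Consider a connected lossless network with $n$ buses and line susceptances
$b_{ij}>0$. Let $B_i>0$ be $\sum_jb_{ij}$ minus the shunt susceptance at bus
$i$. Angles are real numbers, taken modulo a uniform shift. Write
$\theta_{ij}=\theta_i-\theta_j$ and $w_{ij}=b_{ij}v_iv_j$. An equilibrium for an
active injection $p\in\one^\perp$ solves
\begin{equation}
\begin{gathered}
p_i=\sum_jw_{ij}\sin\theta_{ij},\qquad v_i=E_i-\beta_iQ_i,\\
Q_i:=B_iv_i^2-\sum_jw_{ij}\cos\theta_{ij}.
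\end{gathered}
\label{eq:pf}
\end{equation}
The constant $E_i>0$ absorbs the setpoints and any fixed reactive load. Buses in
$\mathcal D=\{i:\beta_i>0\}$ are \emph{droop buses}. The others have $\beta_i=0$
and are \emph{regulated}.

Let $x$ and $y$ perturb $\theta$ and $\log v$, with $y_i=0$ outside
$\mathcal D$. Put $x_{ij}=x_i-x_j$, $\sigma_{ij}=y_i+y_j$, and
$R_i=2B_iv_i^2+v_i/\beta_i$. The stability matrix $K$ has the quadratic form
\begin{equation}
\begin{split}
K[x,y]=\sum_{\{i,j\}}w_{ij}\bigl[&\cos\theta_{ij}(x_{ij}^2-\sigma_{ij}^2)\\[-2mm]
&+2\sin\theta_{ij}\,x_{ij}\sigma_{ij}\bigr]+\sum_{i\in\mathcal D}R_iy_i^2 .
\end{split}
\label{eq:K}
\end{equation}
We call an equilibrium \emph{stable} if $K\succ0$ modulo the uniform shift. When
every bus has droop, $K$ is the pencil used in \cite{zc}. By
\cite[Th.~1]{bacic}, $K\succ0$ is then necessary and sufficient for asymptotic
stability of the linearized system, for a device class that includes standard
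filtered $P$--$\omega$/$Q$--$V$ droop. A regulated bus has no voltage
coordinate.

If the droop equations are written as $Q_i+(v_i-E_i)/\beta_i=0$, then $K$ is
also the Jacobian of \eqref{eq:pf} in $(\theta,\log v)$. Stable equilibria are
therefore regular.

\subsection{Safe Set and Sample-to-Failure Distance}

Each orientation of a line has a limit $\gamma_{ij}\in[0,\pi/2)$. An equilibrium
is \emph{safe} if it is stable and
\begin{equation}
\theta_{ij}<\gamma_{ij}\ \ \forall(i,j),\qquad
0\le\underline v_i<v_i<\bar v_i\ \ \forall i\in\mathcal D .
\label{eq:limits}
\end{equation}
Let $\mathcal P$ be the set of injections that have a safe equilibrium.

The injection $p(u,\xi)$ is affine in the dispatch $u$ and the forecast error
$\xi\in\mathbb R^m$. For a nonsingular matrix $D$, let
$\mathcal B(\widehat\xi,r)=\{\xi:\|D(\xi-\widehat\xi)\|_1\le r\}$. Given a safe
equilibrium at a sample $\widehat\xi$, its \emph{distance to failure} $d$ is the
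supremum of the radii $r$ for which it extends to a continuous family of safe
equilibria on $\mathcal B(\widehat\xi,r)$. When safe equilibria are unique, the
implicit-function theorem shows that they depend continuously on $p$ and that
$\mathcal P$ is open. In that case $d$ is the distance from $\widehat\xi$ to the
complement of
\[
\mathcal S(u):=\{\xi:p(u,\xi)\in\mathcal P\}.
\]

\begin{assumption}[Topology]\label{as:top}
No droop bus lies on a cycle.
\end{assumption}

\begin{assumption}[Voltage band]\label{as:band}
Set $\bar v_j=E_j$ at regulated buses. For every $i\in\mathcal D$,
\begin{equation}
\bar v_i\le\tfrac43E_i,\qquad
B_i\bar v_i^2-\sum_jb_{ij}\bar v_i\bar v_j+\frac{\bar v_i-E_i}{\beta_i}>0 .
\label{eq:band}
\end{equation}
\end{assumption}

The second inequality says that the setpoints alone do not drive a bus to its
upper limit. Without shunts, Assumption~\ref{as:band} holds for all
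susceptances and gains if, for example, the upper limits are $1.1$~p.u.\ and all
$E_i\in[0.825,1.1)$.

\subsection{Wasserstein Risk Aggregation}

Take samples $\widehat\xi_1,\ldots,\widehat\xi_N$ at distances $d_\ell$ from a
closed failure set. By \cite{ckw}, the failure probability is at most
$\alpha\in(0,1)$ throughout the 1-Wasserstein ball of radius $\rho>0$ around the
empirical distribution if and only if some $t,s_\ell\ge0$ satisfy
$d_\ell\ge t-s_\ell$ and $\rho+N^{-1}\sum_\ell s_\ell\le\alpha t$. The oracle
problem of \cite{zc} is accordingly
\begin{equation}
\begin{aligned}
\inf_{u\in\mathcal U,\ r,s,t\ge0}\quad&C(u)\\
\mathrm{s.t.}\quad&0\in\mathcal S(u),\quad
\mathcal B(\widehat\xi_\ell,r_\ell)\subseteq\mathcal S(u)\ \ \forall\ell,\\
&r_\ell\ge t-s_\ell\ \ \forall\ell,\\
&\rho+N^{-1}\textstyle\sum_\ell s_\ell\le\alpha t,
\end{aligned}
\tag{P}\label{eq:P}
\end{equation}
where $C$ and $\mathcal U$ are convex.

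\section{Exact Sample-Safe Radii}
\label{sec:radii}

Assumptions~\ref{as:top} and~\ref{as:band} hold throughout this section. We
treat the bridges first, then the lines on cycles.

\subsection{Fourth-Power Voltage Lift}

The flow $f_{ij}=w_{ij}\sin\theta_{ij}$ on a bridge equals the sum of the
injections on the side containing $i$. The vector $f=f(p)$ of bridge flows is
thus linear in $p$. Every line at a droop bus is a bridge. Under
\eqref{eq:limits}, the droop equation at $i\in\mathcal D$ is therefore $G_i=0$,
where
\begin{equation}
G_i:=B_iv_i^2+\frac{v_i-E_i}{\beta_i}
-\sum_j\sqrt{b_{ij}^2v_i^2v_j^2-f_{ij}^2}.
\label{eq:G}
\end{equation}

The set $\{G_i\le0\}$ need not be convex in squared voltages. For an unloaded
leaf with $B_i=b_{ij}=E_i=1$, it is $v_j\ge v_i+(1-1/v_i)/\beta_i$. The square of
the right side, as a function of $v_i^2$, has second derivative
$(\beta_i^{-2}-\beta_i^{-1})/2$ at $v_i=1$, which is negative for $\beta_i>1$.

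Instead, multiply \eqref{eq:G} by $v_i^2$ and set $z_i=v_i^4$, with $z_j=E_j^4$
fixed at regulated buses. With $h_i(z)=z^{3/4}-E_iz^{1/2}$, the function
$\Gamma_i:=v_i^2G_i$ is
\begin{equation}
\boxed{\begin{aligned}
\Gamma_i(z,f)={}&B_iz_i+h_i(z_i)/\beta_i\\
&-\sum_j\sqrt{z_i\bigl(b_{ij}^2\sqrt{z_iz_j}-f_{ij}^2\bigr)} .
\end{aligned}}
\label{eq:Gamma}
\end{equation}
The voltage limits and the limits on both orientations of each bridge define
the domain $\Omega$:
\begin{equation}
\underline v_i^4<z_i<\bar v_i^4,\qquad
f_{ij}<b_{ij}\sin\gamma_{ij}\,(z_iz_j)^{1/4}.
\label{eq:Omega}
\end{equation}
Let $\bar\Omega$ be defined by the non-strict inequalities.

\begin{lemma}[Convexity of the lifted droop equations]
\label{lem:convex}
The sets $\Omega$ and $\bar\Omega$ are convex. Each $\Gamma_i$ is smooth on
$\Omega$, jointly convex and continuous on $\bar\Omega$, and nonincreasing in
$z_j$ for $j\ne i$.
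\end{lemma}

\begin{proof}
The function $(z_iz_j)^{1/4}$ is concave, so both domains are convex. The
function $b_{ij}^2\sqrt{z_iz_j}-f_{ij}^2$ is concave, nonnegative on
$\bar\Omega$, and positive on $\Omega$. Its geometric mean with $z_i$ is
therefore concave, and it is nondecreasing in $z_j$. Finally,
\[
h_i''(z)=\frac{4E_i-3z^{1/4}}{16\,z^{3/2}}\ge0
\quad\text{for }0<z\le\bar v_i^4
\]
by \eqref{eq:band}.
\end{proof}

\subsection{Stability as Strict Feasibility}

Let $\Upsilon=\partial G/\partial\log v$ at fixed $f$, with rows and columns
indexed by $\mathcal D$. Differentiating \eqref{eq:G} shows that $\Upsilon$ is
symmetric, has nonpositive off-diagonal entries, and satisfies
\[
y\T\Upsilon y=\sum_{i\in\mathcal D}R_iy_i^2
-\sum_{\{i,j\}}\frac{w_{ij}\sigma_{ij}^2}{\cos\theta_{ij}} .
\]
Completing the square in \eqref{eq:K} gives
\[
K[x,y]=y\T\Upsilon y+\sum_{\{i,j\}}w_{ij}\cos\theta_{ij}
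(x_{ij}+\sigma_{ij}\tan\theta_{ij})^2 .
\]
On cycle lines $\sigma_{ij}=0$, and on bridges the differences $x_{ij}$ can be
chosen freely. For each $y$, some $x$ thus makes the last sum vanish. Hence,
under \eqref{eq:limits},
\begin{equation}
K\succ0\iff\Upsilon\succ0 .
\label{eq:schur}
\end{equation}
This is the case of \cite[Th.~2]{bacic} with no cycle correction.

Call $z$ a \emph{stable root} at $f$ if $(z,f)\in\Omega$, $\Gamma(z,f)=0$, and
$\Upsilon\succ0$. Define
\begin{equation}
\mathcal F:=\{f:\ \exists z,\ (z,f)\in\Omega,\ \Gamma(z,f)<0\},
\label{eq:F}
\end{equation}
with vector inequalities read componentwise. By Lemma~\ref{lem:convex},
$\mathcal F$ is open and convex. Its definition contains neither an equality
nor a stability constraint.

\begin{theorem}[Hidden convexity of the stable region]
\label{thm:convex}
A stable root at $f$ exists if and only if $f\in\mathcal F$. It is unique, and it
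dominates every $z$ with $(z,f)\in\bar\Omega$ and $\Gamma(z,f)\le0$.
Consequently, on a radial network safe equilibria are unique and
\begin{equation}
\boxed{\ \mathcal P=\{p\in\one^\perp:f(p)\in\mathcal F\}\ \text{ is convex.}\ }
\label{eq:tree}
\end{equation}
\end{theorem}

\begin{proof}
We use the following facts \cite[Ch.~6]{bp}. If $J$ has nonpositive
off-diagonal entries, then $J^{-1}$ exists and is entrywise nonnegative if and
only if $J\omega>0$ for some $\omega\ge0$. For symmetric $J$, this is also
equivalent to $J\succ0$. At a root of $\Gamma$,
\[
J:=\partial_z\Gamma=\operatorname{Diag}(v_i^2)\,\Upsilon\,
\operatorname{Diag}(4z_i)^{-1}.
\]
The root is therefore stable exactly when $J^{-1}$ exists and is nonnegative.

Suppose that $z^*$ is a stable root. For small $\tau>0$, the point
$z^*-\tau J^{-1}\one$ satisfies \eqref{eq:Omega} and has
$\Gamma=-\tau\one+o(\tau)<0$. Thus $f\in\mathcal F$.

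Conversely, let $z^0$ witness $f\in\mathcal F$. Raising $z$ preserves the flow
inequalities in \eqref{eq:Omega}, so
\[
\{z:\ z_i^0\le z_i\le\bar v_i^4\ \ \forall i\in\mathcal D,\ \ \Gamma(z,f)\le0\}
\]
is well defined, nonempty, and compact. Let $z^*$ maximize $\sum_iz_i$ on this
set. If $z_i^*=\bar v_i^4$, then $G_i$ is at least the positive expression in
\eqref{eq:band}, a contradiction. Hence $(z^*,f)\in\Omega$. If
$\Gamma_i(z^*,f)<0$, we could raise $z_i^*$ slightly without increasing any
other $\Gamma_j$, contradicting maximality. Hence $z^*$ is a root. Convexity
gives
\begin{equation}
J(z^*-z)\ge-\Gamma(z,f)\qquad\text{for all }(z,f)\in\bar\Omega,
\label{eq:tangent}
\end{equation}
with $J$ evaluated at $z^*$. Taking $z=z^0$ yields $J\omega>0$ for
$\omega=z^*-z^0\ge0$, so $z^*$ is stable.

Inequality \eqref{eq:tangent} holds at any stable root $z^*$. Multiplying it by
$J^{-1}\ge0$ shows that $z^*\ge z$ whenever $\Gamma(z,f)\le0$. Two stable roots
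thus dominate each other and coincide.

On a tree, the formula $\theta_{ij}=\arcsin(f_{ij}/w_{ij})$ and \eqref{eq:schur}
put stable roots at $f(p)$ in bijection with safe equilibria at $p$. This proves
\eqref{eq:tree}.
\end{proof}

\subsection{Two-Bus Dominance on Cycles}

Let $\varphi$ equal the sine on $[-\max\gamma_{ij},\max\gamma_{ij}]$ and continue
along its tangents outside this interval. Its slope lies between two positive
constants. The auxiliary equations
\begin{equation}
p_i=\sum_jb_{ij}E_iE_j\,\varphi(\vartheta_i-\vartheta_j)
\label{eq:aux}
\end{equation}
are the optimality conditions of a strongly convex function on $\one^\perp$.
They have a unique solution $\vartheta(p)$ modulo shifts for every
$p\in\one^\perp$, and it is continuous in $p$.

\begin{lemma}[Separation of bridges and cycles]
\label{lem:split}
Safe equilibria are unique. An injection $p$ lies in $\mathcal P$ if and only if
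$f(p)\in\mathcal F$ and $\vartheta_{ij}(p)<\gamma_{ij}$ for both orientations of
every cycle line.
\end{lemma}

\begin{proof}
Both ends of a cycle line are regulated, so within its limits the line carries
the same flow in \eqref{eq:pf} and \eqref{eq:aux}. Angle differences on bridges
can be reassigned without changing those on cycle lines.

Given a safe equilibrium, reassign its bridge angles so that the bridges carry
$f(p)$ in \eqref{eq:aux}. This shows $\theta_{ij}=\vartheta_{ij}(p)$ on cycle
lines. By \eqref{eq:schur} and Theorem~\ref{thm:convex}, $f(p)\in\mathcal F$, and
the voltages and bridge angles are uniquely determined.

Conversely, take the cycle angles from $\vartheta(p)$, the voltages from the
stable root, and the bridge angles $\arcsin(f_{ij}/w_{ij})$. This is an
equilibrium, and it is safe by \eqref{eq:schur}.
\end{proof}

The cycle constraints need not be convex. We handle them in the \emph{nodal
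model}, in which each bus has its own error and the total is balanced by fixed
participation factors $\varpi\ge0$, $\one\T\varpi=1$:
\begin{equation}
p=\widehat p+\Pi\delta,\qquad\Pi=I-\varpi\one\T,\qquad
\delta=\xi-\widehat\xi\in\mathbb R^n .
\label{eq:nodal}
\end{equation}
Here $\widehat p=p(u,\widehat\xi)$. For an oriented line, define
\[
\Theta_{ij}(s^+,s^-):=\vartheta_{ij}\bigl(\widehat p+\Pi(s^+\e_i-s^-\e_j)\bigr).
\]

\begin{lemma}[Two-bus dominance]
\label{lem:two}
Let $\delta^+$ and $\delta^-$ be the positive and negative parts of $\delta$.
Then
\begin{equation}
\vartheta_{ij}(\widehat p+\Pi\delta)\le
\Theta_{ij}\bigl(\|\delta^+\|_1,\|\delta^-\|_1\bigr).
\label{eq:dom}
\end{equation}
Moreover, $\Theta_{ij}$ is nondecreasing in each argument. It increases strictly
and without bound along every ray with $s^+,s^->0$.
\end{lemma}

\begin{proof}
For two injections $p,p'$, subtracting \eqref{eq:aux} gives
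$p'-p=L(\vartheta(p')-\vartheta(p))$. Here $L$ is the Laplacian whose weights are
the positive secant slopes of the line characteristics. Let $Lg=\e_i-\e_j$. By
symmetry of $L$,
\begin{equation}
\vartheta_{ij}(p')-\vartheta_{ij}(p)=g\T(p'-p).
\label{eq:secant}
\end{equation}
The vector $g$ depends on $p$ and $p'$, but the maximum principle always gives
$g_j\le g_k\le g_i$ for all $k$.

The error $\delta'=\|\delta^+\|_1\e_i-\|\delta^-\|_1\e_j$ has the same sum as
$\delta$, so $\Pi(\delta'-\delta)=\delta'-\delta$. For these two errors, the right
side of \eqref{eq:secant} is
\[
\sum_k\delta_k^+(g_i-g_k)+\sum_k\delta_k^-(g_k-g_j)\ge0,
\]
which proves \eqref{eq:dom}.

Likewise, increments $\Delta s^\pm\ge0$ change $\Theta_{ij}$ by
\[
\Delta s^+(g_i-\varpi\T g)+\Delta s^-(\varpi\T g-g_j),
\]
which is at least $\min\{\Delta s^+,\Delta s^-\}(g_i-g_j)$. The effective
resistance $g_i-g_j$ is bounded away from zero because the weights of $L$ are
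bounded above.
\end{proof}

\subsection{Exact-Radius Guarantee}

For a safe sample, define
\begin{equation}
d_{\mathcal F}:=\sup\bigl\{r\ge0:
f\bigl(p(u,\widehat\xi\pm rD^{-1}\e_k)\bigr)\in\mathcal F\ \ \forall k\bigr\}.
\label{eq:dF}
\end{equation}
Section~\ref{sec:opf} shows that this is the value of an SDP. In the nodal model,
fix an integer $q\ge1$. For each oriented cycle line and $k=1,\ldots,q$, let
$r_{ijk}>0$ be the unique solution of
\begin{equation}
\Theta_{ij}\bigl(kr/q,\ (q+1-k)r/q\bigr)=\gamma_{ij}.
\label{eq:ray}
\end{equation}
It can be found by bisection, each evaluation being one strongly convex
minimization. Put $r^{(q)}=\min\{d_{\mathcal F},\min r_{ijk}\}$.

\begin{theorem}[Exact sample-to-failure distance]
\label{thm:radius}
Let the sample be safe.
\begin{enumerate}
\item On a radial network, $d=d_{\mathcal F}$ for every affine injection model and
every nonsingular $D$.
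\item On any network satisfying Assumption~\ref{as:top}, take the nodal model
with $D=I$. Some nearest failure differs from the sample at only one bus or at
two adjacent buses, and for every $q\ge1$,
\begin{equation}
\boxed{\ r^{(q)}\le d\le(1+1/q)\,r^{(q)} .\ }
\label{eq:sandwich}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:split}, the failure set is the union of
$\{f\notin\mathcal F\}$ and the sets $\{\vartheta_{ij}\ge\gamma_{ij}\}$ for oriented
cycle lines. The ball is the convex hull of its $2m$ vertices, and $\mathcal F$ is
open and convex. The distance to the first set is therefore $d_{\mathcal F}$, and,
when finite, it is attained at a vertex. This proves 1). For $D=I$, a vertex is a
one-bus error.

Let $d_{ij}$ be the distance to the nonempty closed set
$\{\vartheta_{ij}\ge\gamma_{ij}\}$. By \eqref{eq:dom}, a nearest point can be
replaced by one of the same norm supported on $\{i,j\}$.

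The error in \eqref{eq:ray} has norm $(1+1/q)r$, so
$d_{ij}\le(1+1/q)\min_kr_{ijk}$. Conversely, let $0<r<\min_kr_{ijk}$ and
$\|\delta\|_1\le r$. With $k=\max\{1,\lceil q\|\delta^+\|_1/r\rceil\}$,
\[
\|\delta^+\|_1\le kr/q,\qquad\|\delta^-\|_1\le(q+1-k)r/q .
\]
Lemma~\ref{lem:two} gives $\vartheta_{ij}(\widehat p+\Pi\delta)<\gamma_{ij}$. Thus
$d_{ij}\ge\min_kr_{ijk}$, and \eqref{eq:sandwich} follows.
\end{proof}

Relative accuracy $1/q$ thus costs one SDP and $2q$ scalar searches per cycle
line. The factor in \eqref{eq:sandwich} is independent of network size, loading,
and conditioning.

\section{Globally Optimal WDRO-OPF}
\label{sec:opf}

\subsection{Conic Form of the Lift}

Let $\mathcal L=\{(z,f)\in\bar\Omega:\Gamma(z,f)\le0\}$. On each bridge introduce
$a_{ij}=a_{ji}\ge0$, $\chi_{ij}=\chi_{ji}\ge0$, and $c_{ij},c_{ji}$. Impose, for
both orientations,
\begin{equation}
\begin{gathered}
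a_{ij}^2\le z_iz_j,\qquad f_{ij}^2+\chi_{ij}\le b_{ij}^2a_{ij},\qquad
c_{ij}^2\le z_i\chi_{ij},\\
\max\{f_{ij},0\}^2\le b_{ij}^2\sin^2\!\gamma_{ij}\;a_{ij}.
\end{gathered}
\label{eq:soc}
\end{equation}
These constraints are second-order-cone representable. At each droop bus
introduce three variables $\mu_1,\mu_2,\mu_3$, and impose
$\underline v_i^4\le z_i\le\bar v_i^4$ together with
\begin{gather}
B_iz_i+(\mu_3-E_i\mu_2)/\beta_i\le\sum_jc_{ij},\label{eq:node}\\
\begin{gathered}
\begin{bmatrix}1&\mu_1&\mu_2\\\mu_1&\mu_2&\mu_3\\\mu_2&\mu_3&z_i\end{bmatrix}
\succeq0,\\
\begin{bmatrix}\bar v_i\mu_1-\mu_2&\bar v_i\mu_2-\mu_3\\
\bar v_i\mu_2-\mu_3&\bar v_i\mu_3-z_i\end{bmatrix}\succeq0 .
\end{gathered}
\label{eq:moment}
\end{gather}
By the truncated Hausdorff moment theorem \cite{kn}, \eqref{eq:moment} holds
exactly when $\mu_1,\mu_2,\mu_3,z_i$ are the first four moments of a random
variable $X\in[0,\bar v_i]$. Jensen's inequality then gives
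\[
\mu_3-E_i\mu_2=\mathbb E\,h_i(X^4)\ge h_i(z_i),
\]
with equality for constant $X$. The largest $c_{ij}$ allowed by \eqref{eq:soc} is
the square root in \eqref{eq:Gamma}. Hence \eqref{eq:soc}--\eqref{eq:moment}
project exactly onto $\mathcal L$.

\subsection{A Single Convex Master}

\begin{theorem}[Exact convex WDRO-OPF]
\label{thm:opf}
On a radial network satisfying Assumption~\ref{as:band}, problem \eqref{eq:P} is
convex. Let $(\mathrm P')$ replace its conditions on $\mathcal S(u)$ by
\begin{equation}
\bigl(z^\xi,f(p(u,\xi))\bigr)\in\mathcal L,\quad
\xi\in\{0\}\cup\{\widehat\xi_\ell\pm r_\ell D^{-1}\e_k\}_{\ell,k},
\label{eq:master}
\end{equation}
with a separate vector $z^\xi$ for each of these $2mN+1$ points. If \eqref{eq:P}
is feasible, the two problems have the same optimal value. Every strict convex
combination of a feasible point of $(\mathrm P')$ and a feasible point of
\eqref{eq:P} is feasible for \eqref{eq:P}.
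\end{theorem}

\begin{proof}
By Theorem~\ref{thm:convex}, a ball lies in $\mathcal S(u)$ exactly when its
vertices do. Thus \eqref{eq:P} is equivalent to \eqref{eq:master} with the strict
conditions $(z^\xi,f)\in\Omega$ and $\Gamma<0$. The flows at the vertices are
affine in $(u,r)$, so this system is convex by Lemma~\ref{lem:convex}.

Problem $(\mathrm P')$ only makes these inequalities non-strict. Mixing one of its
feasible points with a point of the strict system, with weight $\tau>0$ on the
latter, restores strictness. Convexity of $C$ and $\tau\downarrow0$ give equality
of the values.
\end{proof}

When $C$ and $\mathcal U$ are semidefinite representable, $(\mathrm P')$ is one
SDP. Its network part consists of $O(Nmn)$ blocks of order at most three. It
needs no PF anchors, trust regions, or branch tracking. Limits that are affine in
$(u,\xi)$, such as generation and reserve limits, can be added at the same
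vertices. The same mixing argument, with the sample as the strict point, computes
$d_{\mathcal F}$ by an SDP.

\section{Limits of Exact Computation}
\label{sec:hard}

Part 2) of Theorem~\ref{thm:radius} requires equal weights and excludes droop
buses from cycles. Unless $\mathrm P=\mathrm{NP}$, an efficient method of that
accuracy cannot dispense with either requirement.

\begin{theorem}[Strong NP-hardness of the distance]
\label{thm:hard}
Consider the nodal model with one slack bus, under Assumption~\ref{as:band}. Let
the data be rationals with numerators and denominators polynomial in $n$, and let
the safe sample equilibrium be given by an isolating box. In each of the following
cases, there is a constant $c$ such that computing $d$ to relative error $n^{-c}$
is NP-hard.
\begin{itemize}
\item[(a)] All buses are regulated, and $D$ is diagonal with entries in
$\{1,\kappa\}$, for any fixed rational $\kappa>1$.
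\item[(b)] $D=I$, droop buses may lie on cycles, and the nearest failure is a loss
of stability with all operating limits slack.
\end{itemize}
Case (b) remains hard when every bus is a droop bus.
\end{theorem}

\begin{proof}
Let $H$ be a cubic graph with vertex set $V$, order $\nu$, and adjacency matrix
$A$. Computing its independence number $\iota$ is NP-hard \cite{gj}. The
Motzkin--Straus theorem \cite{ms} states that
\begin{equation}
\min\{\zeta\T(I+A)\zeta:\ \zeta\ge0,\ \one\T\zeta=1\}=1/\iota .
\label{eq:ms}
\end{equation}
Assume that $\nu$ is large, and put $\eta=\nu^{-4}$. The network has a slack bus
$0$, a hub $h$, and a bus for each $k\in V$, all regulated. We specify a reference
state with all voltages $1$ and with zero angles at these buses. It determines the
reference injection $p^{\rm ref}$. We fix $\theta_0=0$.

\emph{Step 1: Two elements.}
An element is a small subnetwork between bus $0$ and one or two other terminals.
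Its \emph{response} is the additional power delivered to bus $0$ as a function of
the terminal angles $x$, with interior injections fixed. Scaling its susceptances,
injections, and $1/\beta$ scales the response. \emph{Reflecting} it, that is,
negating its reference angles, changes a response $\Lambda(x)$ to $-\Lambda(-x)$.

The element $Y(k,l)$ has one regulated interior bus, with unit lines to $k$, $l$,
and $0$. We allow $k=l$. Its reference angle is $-\phi$, where
$\phi=\arcsin(3/5)$. The interior displacement $\omega$ satisfies
$\sum_{j\in\{k,l,0\}}\sin(\phi+x_j-\omega)=3\sin\phi$. With $\bar x=(x_k+x_l)/3$,
this gives
\[
\omega=\bar x-\tfrac12\tan\phi\,\bigl[\tfrac13(x_k^2+x_l^2)-\bar x^2\bigr]
+O(|x|^3).
\]
The response $\sin\phi-\sin(\phi-\omega)$ is therefore
\begin{equation}
\tfrac4{15}(x_k+x_l)+\tfrac1{30}(4x_kx_l-x_k^2-x_l^2)+O(|x|^3).
\label{eq:Y}
\end{equation}

Next take a path of four unit lines from $k$ to $0$ with reference angles
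$0,\psi,2\psi,\psi,0$, where $\psi=\arccos(5/13)$. The interior bus next to $k$ has
droop, with $\beta=13/10$, $E=13/5$, and voltage limits $(0,2)$. The other two are
regulated. These data satisfy \eqref{eq:pf} and \eqref{eq:band}.

The diagonal voltage entry of $K$ at the droop bus is $4$. Eliminating that bus's
two coordinates turns the first two lines into the conductance
\[
\tfrac12\cos\psi-\tfrac14\sin^2\psi=-\tfrac7{338}.
\]
The last two lines have series conductance $65/338$. The sum is positive, so the
interior block of $K$ is positive definite. To first order, the interior angles
move by $(51,-14,-7)x_k/116$, and the response has slope $-35/1508$. Let $Z(k)$ be
this path in parallel with its reflection, scaled to have response
$-x_k+O(|x_k|^3)$.

\emph{Step 2: The network.}
Join each $k\in V$ to $h$ by a unit line. Add $15\eta\,Y(k,l)$ for each edge of $H$
and $(75\eta/2)\,Y(k,k)$ for each vertex. In case (b), also add $33\eta\,Z(k)$ for
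each vertex. Since $H$ is cubic, \eqref{eq:Y} gives the total response
\begin{equation}
\Lambda(x)=\lambda\eta\,\one\T x+\eta\,x\T(I+A)x+\text{higher-order terms},
\label{eq:Lambda}
\end{equation}
with $\lambda=32$ in (a) and $\lambda=-1$ in (b). Put $g=(1+\lambda\eta)^{-1}$.

Write $a=\theta_h$. In (a), join $h$ to $0$ by a unit line with $\gamma_{h0}=0$. Its
response is $\Phi(a)=\sin a$. Give weight $1$ to the buses of $V$ and weight
$\kappa$ to all others. In (b), join $h$ to $0$ by a reflected $Y(h,h)$ and by
$(8/15-\eta g\nu)Z(h)$. Their joint response is
\[
\Phi(a)=\eta g\nu\,a-a^2/15+O(|a|^3).
\]
All remaining angle limits are $5/4>\psi$. The sample is $\widehat\xi=0$, with
injection $\widehat p=p^{\rm ref}-\varepsilon(\e_h-\e_0)$ and $\varepsilon$ chosen
below. There are $O(\nu)$ buses.

\emph{Step 3: A scalar margin.}
Fix $\theta_h=a$ and solve all equations except the active balances at $h$ and $0$,
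with injection $p^{\rm ref}+\Pi\xi$. Let $\Psi(a,\xi)$ be the additional injection
then required at $h$. Equilibria for $\widehat p+\Pi\xi$ near the reference state
correspond to the roots of $\Psi(a,\xi)=-\varepsilon$.

Eliminating the element interiors reduces the Jacobian of this pinned system to
$I+\eta T$ on $V$. The matrix $T$ is symmetric and has bounded absolute row sums.
Power balance and \eqref{eq:Lambda} give $T\one=\lambda\one$. By Step~1, the pinned
Jacobian is positive definite, with inverse of norm $O(1/\eta)$. Derivatives of the
equations of any fixed order are polynomially bounded. The implicit-function
theorem therefore defines $\Psi$ on a neighborhood of inverse-polynomial radius,
with polynomially bounded derivatives. There, $\partial_a\Psi$ is the Schur
complement of the pinned block, so $K\succ0$ exactly when $\partial_a\Psi>0$.

For $\xi$ supported on $V$, the angles $x$ on $V$ satisfy
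\[
\sin(x_k-a)+\eta W_k(x)=\xi_k .
\]
Here $\eta W_k$ is the additional power drawn by the elements at $k$, and $W'(0)=T$.
Each $W_k$ depends on at most four coordinates and has bounded derivatives. Put
$w=\xi+a\one$. The linear part of $x$ is $(I+\eta T)^{-1}w$. Since $\sin''0=0$, its
quadratic part has $\ell_1$ norm $O(\eta\|w\|_2^2)$. Substituting into
$\Psi=\Phi(a)+\Lambda(x)-\one\T\xi$ gives, through second order,
\begin{equation}
\begin{split}
\Psi={}&\Phi(a)+\lambda\eta g\nu\,a-g\,\one\T\xi\\
&+\eta\,w\T(I+A)w+w\T Sw,\qquad\|S\|_2=O(\eta^2).
\end{split}
\label{eq:Psi}
\end{equation}

In (a), $\partial_a\Psi(0,0)=1+o(1)$, and we set
$\mu(\xi)=\varepsilon+\Psi(0,\xi)$. In (b), $\partial_a\Psi(0,0)=0$ and
$\partial_a^2\Psi(0,0)=-2/15+o(1)$, and we set
$\mu(\xi)=\varepsilon+\max_a\Psi(a,\xi)$, using the local maximum near $a=0$. In
both cases there is $M=\nu^{O(1)}$, independent of $\varepsilon$, that bounds the
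first three derivatives of $\mu$ on $\|\xi\|_1\le1/M$. Take
$\varepsilon=\nu^{-c_0}$ for a sufficiently large integer constant $c_0$, and
consider $\|D\xi\|_1\le2\varepsilon$.

In (a), the root $a(\xi)$ is stable, and it satisfies $a<\gamma_{h0}=0$ exactly when
$\mu(\xi)>0$. In (b), the smaller root is stable while $\mu(\xi)>0$, and it merges
with the larger root, making $K$ singular, when $\mu(\xi)=0$. These states lie
within $\nu^{O(1)}\sqrt\varepsilon$ of the reference, so all other limits are slack.
We take this root at $\xi=0$ as the sample equilibrium. Bisection in $a$ isolates it
in polynomial time.

By local uniqueness at regular points, any continuous safe family agrees with this
root along a ray up to the first zero of $\mu$, where it fails. Hence $d$ is the
least $r$ with $\min_{\|D\xi\|_1\le r}\mu=0$, provided that such an
$r\le2\varepsilon$ exists.

\emph{Step 4: The minimum lies on one face.}
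By symmetry of $K$, $-\partial\mu/\partial\xi_j$ at $0$ equals the derivative $g_j$
of $\theta_j$ with respect to $a$ in the pinned system. We have $g_0=0$, $g_h=1$, and
$g_k=g$ on $V$. By Step~1, $|g_j|\le\frac23\max\{g,1\}<1$ at interior buses. In (a),
$g-\eta\ge1/\kappa$ for large $\nu$. In (b), $g-\eta\ge1$. In both cases, therefore,
\[
|g_j|\le(g-\eta)D_{jj}\qquad\text{for }j\notin V .
\]
For large $c_0$, throughout $\|D\xi\|_1\le2\varepsilon$ we then have
$\partial_k\mu\le-(g-\eta/2)$ on $V$ and $|\partial_j\mu|\le(g-\eta/2)D_{jj}$
elsewhere.

Given $\|D\xi\|_1\le r\le2\varepsilon$, choose $\xi'$ supported on $V$ with
$\xi'_k\ge\max\{\xi_k,0\}$ there and $\one\T\xi'=r$. Then
\[
\sum_{k\in V}(\xi'_k-\xi_k)\ge\sum_{j\notin V}D_{jj}|\xi_j| .
\]
Integrating along the segment gives $\mu(\xi')\le\mu(\xi)$. The minimum over the ball
is thus attained at some $r\zeta$ with $\zeta$ in the simplex on $V$.

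\emph{Step 5: Recovering $\iota$.}
At $\xi=r\zeta$, the mixed term in \eqref{eq:Psi} is $O(\eta\sqrt\nu\,r|a|)$. The
maximization over $a$ in (b) therefore contributes only $O(\eta^2\nu r^2)$ at second
order. In both cases, \eqref{eq:ms} yields
\begin{equation}
\min_{\|D\xi\|_1\le r}\mu=\varepsilon-gr+\frac{\eta r^2}{\iota}
+O(\eta^2\nu r^2+Mr^3).
\label{eq:min}
\end{equation}
This is negative at $r=2\varepsilon$, so it vanishes at $r=d$, and
$d=\varepsilon(1+O(\eta))$. Substituting back,
\[
\frac{gd-\varepsilon}{\eta\varepsilon^2}
=\frac1\iota+O\Bigl(\eta\nu+\frac{M\varepsilon}\eta\Bigr)
=\frac1\iota+o(\nu^{-2}).
\]
Distinct values of $1/\iota$ differ by at least $\nu^{-2}$. Knowing $d$ to the
inverse-polynomial relative error $\eta\varepsilon\nu^{-3}$ therefore determines
$\iota$.

\emph{Step 6: Droop at every bus.}
In (b), give each regulated bus the gain $\beta>0$, the setpoint $E=1$, and the
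limits $(0,5/4)$. Assumption~\ref{as:band} holds for small $\beta$. The new equations
$v_i-1+\beta Q_i=0$ are smooth at $\beta=0$, where the enlarged pinned Jacobian is
block triangular with polynomially bounded inverse. Hence $\Psi$ changes by
$\nu^{O(1)}\beta$ in $C^2$. The new diagonal entries of $K$ are of order $1/\beta$,
so the pinned block stays positive definite. The description of $d$ in Step~3
persists, and \eqref{eq:min} gains an error $\nu^{O(1)}\beta$. A sufficiently small
inverse-polynomial $\beta$ makes this error less than $\varepsilon^3$.
\end{proof}

The theorem concerns high accuracy. It does not exclude constant-factor certificates.

\section{Case Studies}
\label{sec:cases}

Both examples are solved in closed form.

\subsection{Mechanism Study: The Lift at the Stability Boundary}

Take two droop buses without shunts, with $b=1$, $\beta=3/4$, $E=1.3$, voltage limits
$(0,1.5)$, and angle limits $5/4$. By symmetry and convexity, we may set
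$z_1=z_2=v^4$ in \eqref{eq:F}. The condition $\Gamma<0$ becomes
\[
v^2+\tfrac43(v-1.3)<\sqrt{v^4-f^2}.
\]
The choice $v=1$ satisfies it for $|f|<0.8$. At $(v,f)=(1,0.8)$, the two sides and
their $v$-derivatives agree, so Lemma~\ref{lem:convex} excludes any strict solution
at that flow. Hence $\mathcal F=(-0.8,0.8)$. At its endpoints,
\[
\cos\theta_{12}=\frac35=\frac{2b}{1/\beta+2b},
\]
which is the two-bus stability threshold at unit voltage stated in \cite{zc}. The
lift recovers it without imposing $K\succ0$.

\subsection{Exact Radius Versus a State Tube}

Take an unloaded path of $n$ regulated buses with unit voltages and susceptances and
a common angle limit $\gamma$. Let bus $1$ be the slack and the angle reference, and
use the nodal model with $D=I$. Theorem~\ref{thm:radius} gives $d=\sin\gamma$ for
every $n$.

Errors $\pm\sin(\pi/(2n-2))$ at bus $n$ move its complex voltage to $\pm\mathrm j$. A
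convex set of rectangular states containing both equilibria also contains a state
with zero voltage at that bus. There the voltage-control equation has zero gradient,
so the PF Jacobian is singular. The tube of \cite[Th.~1]{zc} is convex and has a
nonsingular Jacobian throughout. Its radius is therefore less than
$\sin(\pi/(2n-2))$, whatever scalings and majorants are chosen. The certified
fraction of the true distance is $O(1/n)$. For $n=100$ and $\gamma=30^\circ$, it is
below $3.2\%$.

\section{Conclusion}
\label{sec:end}

For radial lossless droop networks with active-power errors, the safe set is convex
under a voltage-band condition, and the oracle WDRO-OPF reduces to one SDP. With
voltage-regulated cycles, the nodal $\ell_1$ distance is still determined by one- and
two-bus errors. Unequal weights or droop buses on cycles make it strongly NP-hard.
The exact results do not cover line losses, reactive-power errors, or binding upper
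voltage limits, and global optimality of the dispatch is proved only for radial
networks.

\end{document}
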